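# Multi-Sensor Sequential Change Detection under an Arbitrary Propagation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change that spreads through a sensor network reaches the sensors at different times, and prior knowledge of its route can take many forms. This paper determines what such knowledge is worth. The measurements of the $L$ sensors are independent, with known pre- and post-change densities whose likelihood ratio has a finite third moment. The first change time is geometric with a small parameter $\rho$, and the false alarm level $\alpha\le1/2$ satisfies $\rho\alpha\le1/L$. The delays that can be attained simultaneously for all propagation patterns are characterized up to an additive term that is logarithmic in the delay and independent of $L$. No restriction is placed on the geometry or the speed of propagation. Variational formulas follow for the Bayesian delay under every propagation law and for the minimax delay over every family of patterns. When $\rho$ and the exponential growth rate of the affected set are small enough, the Bayesian delay is found in closed form, up to a factor $1+O(\epsilon)$ and an additive constant. Under the same restrictions, for cascades with a uniform source and independent edge delays on any graph, this delay is attained by a multichart test with $(\rho\alpha)^{-O(1/\epsilon)}$ simulated patterns. The test needs only level-crossing samples of the local CUSUM statistics.

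## I. Introduction

Sensor networks monitor power grids, pipelines, computer systems and populations. In these applications a disturbance starts at one place and then spreads. The goal is to raise an alarm soon after it starts while keeping false alarms rare.

The route of the disturbance is rarely known exactly, but some routes are more likely than others. A fault follows transmission lines, and an infection follows contacts. In a large network this information matters, because many sensors look abnormal by chance at any moment. The detector must judge whether the abnormal ones form a plausible pattern. For a given prior, the Bayesian problem can in principle be solved by optimal stopping [2]. That solution involves a posterior on all subsets of sensors and does not reveal how large the delay is.

### A. Literature Survey on Propagating Changes

Raghavan and Veeravalli [3] studied a change that visits the sensors in a known order with geometric gaps. Kurt and Wang [1] let the order be unknown. They proposed a multichart test that runs one statistic for each of the $L!$ orders, and studied its first-order optimality for fixed $L$ under a lower bound on the Kullback-Leibler (K-L) distance. They also proposed level-crossing sampling for decentralized operation. Their Remark 1 notes that impossible orders can be discarded to save computation. This raises two questions: how does partial knowledge of the pattern change the optimal delay, and how many charts are needed to exploit it?

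Later work treats events that grow on a graph [4], anomalies of increasing size [5], and radial waves [6]. These optimality results concern a fixed network with a vanishing false alarm rate, as do those for a change in an unknown subset of sensors [7], [9]. In that limit the cost of not knowing the pattern disappears at first order.

For large networks, Xie and Siegmund [8] introduced a mixture procedure. Chan [10] found the optimal leading constant for a simultaneous Gaussian shift in a sparse random subset. Cai and Wang [11] considered deterministic spreading on a graph. A recent survey is [12].

The related fixed-sample problem is to detect an anomalous set from a given class [13], [14]. The general lower bound of [14] uses the second moment of the likelihood ratio. It matches simple tests in order of magnitude for many classes, but loses the leading constant even for disjoint sets. Recent geometric and computational results appear in [15], [16]. We know of no earlier result that gives the leading term of the optimal delay for general propagation laws, uniformly in the network size.

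### B. Contributions

All results assume the moment condition (1) and the rare change condition (2) below.

1. Theorem 1 characterizes the attainable delays for all patterns at once, with an error logarithmic in the delay. Every stopping rule is matched by a rule specified by one probability distribution on sets of sensors.
2. Theorem 2 gives the Bayesian delay in closed form, to first order, when $\rho$ is small and the affected set grows at a small exponential rate. The formula involves only the K-L distance and the probabilities that given sets are affected.
3. Theorem 3 shows that, under the same restrictions, a number of charts polynomial in $1/(\rho\alpha)$ suffices for cascades with a uniform source and independent edge delays on any graph.

Several ingredients come from earlier work. The reduction of a stopping rule to a test on one window follows Lai [19]. The distribution in our converse is the spectral sample of that test [20]. Inverse square roots of p-values play the role of Chan's detectability scores [10]. Our negative moment bound is proved one coordinate at a time, as in reverse hypercontractivity [21]. The maximum over subsets in Theorem 2 is analogous to the expectation thresholds of [17], [18].

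### C. Organization

Sec. II gives the model. Sec. III characterizes the attainable delays. Sec. IV treats slow propagation and a decentralized test. Sec. V presents the multichart scheme for cascades. Sec. VI gives examples, and Sec. VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

Sensor $\ell\in\{1,\dots,L\}$ takes a measurement $z_{k,\ell}$ at each time $k\ge1$. Given the change times, all measurements are independent. Their density is $f_0$ before the change reaches the sensor and $f_1$ from then on. We write $\mathbb P_i$ and $\mathbb E_i$ when all measurements in question have density $f_i$. We assume that $f_1\ne f_0$, that $f_1$ is absolutely continuous with respect to $f_0$, and that $\Lambda=f_1/f_0$ satisfies

$$B\triangleq(\mathbb E_0\Lambda^3)^{1/3}<\infty. \tag{1}$$

This includes Gaussian mean shifts. Put $D=\mathbb E_1\log\Lambda$ and $c=-\frac12\log\mathbb E_0\sqrt\Lambda$. Both are positive and finite. Constants $C,C_1,C_2$ depend only on $f_0$ and $f_1$, and $C_\epsilon$ may also depend on $\epsilon$.

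### A. Change Propagation Model

The first change occurs at time $\Gamma$, where $\mathbb P(\Gamma=k)=\rho(1-\rho)^{k-1}$. A *pattern* is a vector $d\in\{0,1,\dots,\infty\}^L$ with $\min_\ell d_\ell=0$. Sensor $\ell$ changes at time $\Gamma+d_\ell$. Let

$$A_t=A_t(d)=\{\ell:d_\ell<t\}.$$

During the times $\Gamma,\dots,\Gamma+t-1$, each sensor $\ell\in A_t$ takes $t-d_\ell$ post-change measurements.

A *propagation law* is any distribution of $d$, with $d$ independent of $\Gamma$. The uniform-prior model of [1] is the case of a uniformly random order with independent geometric gaps.

### B. Problem Formulation

A possibly randomized stopping rule $\tau$ is *feasible* if

$$\mathrm{PFA}(\tau)=\mathbb P(\tau<\Gamma)=\mathbb E_0(1-\rho)^\tau\le\alpha .$$

Its delay under pattern $d$ is

$$\mathrm{ADD}_d(\tau)=\mathbb E_d[\tau-\Gamma\mid\tau\ge\Gamma].$$

The unconditional delay used in [1] equals this quantity times $1-\mathrm{PFA}(\tau)$. For a given propagation law, $\mathrm{ADD}^*$ is the infimum of $\mathbb E\,\mathrm{ADD}_d(\tau)$ over feasible rules. Throughout we assume

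$$\alpha\le\tfrac12,\qquad \rho\le\rho_0\triangleq\min\{\tfrac12,\tfrac c8\},\qquad \beta\triangleq\log\frac1{\rho\alpha}\ge\log L. \tag{2}$$

### C. Local p-Values

Consider a block of $a$ measurements of one sensor, with likelihood ratio $\Lambda_{1:a}$. If the observed value of this ratio is $x$, the p-value of the block is

$$p=\mathbb P_0(\Lambda_{1:a}>x)+\xi\,\mathbb P_0(\Lambda_{1:a}=x),$$

where $\xi$ is an independent uniform variable on $(0,1)$. Under $\mathbb P_0$ the p-value is uniform. It is nonincreasing in $x$ and nondecreasing in $\xi$.

**Lemma 1:** (a) $\mathbb P_1(p\le u)\le B^au^{2/3}$ and $\mathbb P_1(p>e^{-ca})\le e^{-ca}$.

(b) Under $\mathbb P_1$ one can define a random variable $V\in(0,1]$ such that, given $V$, the block and $\xi$ have the law $\mathbb P_0(\,\cdot\mid p\le V)$. In particular, $p/V$ is uniform and independent of $V$.

*Proof:* (a) The first bound is Hölder's inequality. Markov's inequality gives $p\le1/\Lambda_{1:a}$, and

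$$\mathbb P_1(\Lambda_{1:a}<e^{ca})\le e^{ca/2}\,\mathbb E_1\Lambda_{1:a}^{-1/2}=e^{-3ca/2}.$$

(b) This is Khintchine's representation of a monotone density. Almost surely $\Lambda_{1:a}=\varphi(p)$, where the upper quantile function $\varphi$ is nonincreasing and has integral one. Take $\varphi$ right-continuous with $\varphi(1)=0$, and give $V$ the law $-v\,d\varphi(v)$. Then $\varphi(u)=\mathbb E[V^{-1}\mathbb I(u<V)]$, which is the claim. ∎

## III. Structure of the Attainable Delays

Let $q$ be a probability distribution on the nonempty sets of sensors. For $\ell\in A_t$, let $p_{\ell,t}$ be the p-value of its first $t-d_\ell$ post-change measurements. Define

$$W_t=\sum_{\emptyset\ne G\subseteq A_t}\sqrt{\frac{q(G)}{\prod_{\ell\in G}p_{\ell,t}}}\,. \tag{3}$$

Each affected set contributes according to its weight and to how abnormal its measurements are. Unaffected sensors do not appear. Put

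$$\gamma_t=\rho\alpha(1-\rho)^{-t},\qquad h_t=(t^7\gamma_t)^{-1/2},\qquad T_q(d)=\sum_{t\ge1}\mathbb P_d(W_t<h_t). \tag{4}$$

Thus $T_q(d)$ is the expected time that $2\log W_t$ spends below $\beta-t|\log(1-\rho)|-7\log t$. The last term pays for union bounds over $t$.

**Theorem 1:** Assume (1) and (2).

(a) For every feasible rule $\tau$ there is a distribution $q$ such that

$$\mathrm{ADD}_d(\tau)\ge T_q(d)-C\quad\text{for all patterns }d.$$

(b) For every distribution $q$ there is a feasible rule $\tau_q$ such that

$$\mathrm{ADD}_d(\tau_q)\le T_q(d)+C\log\big(2+T_q(d)\big)\quad\text{for all patterns }d.$$

The constant $C$ does not depend on $L$, $\rho$, $\alpha$, $q$ or $d$.

The constraint $\sum_Gq(G)=1$ therefore describes the tradeoff between the delays for different patterns, much as Kraft's inequality describes the tradeoff between codeword lengths.

**Corollary 1:** Assume (1) and (2). For every propagation law, with $\mathcal T=\inf_q\mathbb E\,T_q(d)$,

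$$\mathcal T-C\le\mathrm{ADD}^*\le\mathcal T+C\log(2+\mathcal T).$$

For every family $\mathcal F$ of patterns, the same bounds hold for $\inf_\tau\sup_{d\in\mathcal F}\mathrm{ADD}_d(\tau)$ over feasible rules, with $\mathcal T=\inf_q\sup_{d\in\mathcal F}T_q(d)$.

*Proof:* Take expectations or suprema in Theorem 1, and use Jensen's inequality for the logarithm. ∎

### A. The Lower Bound

*Proof of Theorem 1-(a):* Let $Z$ be the array of measurements at times $\Gamma,\dots,\Gamma+t-1$. It is independent of $\Gamma$ and of the earlier measurements. Hence

$$\psi_t(Z)=\mathbb P(\tau<\Gamma+t\mid\tau\ge\Gamma,Z)$$

is a function with values in $[0,1]$ that does not depend on $d$. When $Z$ has the pre-change law,

$$\mathbb E_0\psi_t=\frac{\sum_k\rho(1-\rho)^{k-1}\mathbb P_0(k\le\tau<k+t)}{1-\mathrm{PFA}(\tau)}\le2\rho t\,\mathbb E_0(1-\rho)^{\tau-t}\le2t\gamma_t .$$

Write $\psi_t=\sum_G\psi_{t,G}$ for the Hoeffding decomposition over sensors under $\mathbb P_0$ [20, Ch. 8]. The term $\psi_{t,G}$ depends only on the sensors in $G$, and it integrates to zero over the data of any one of them. The terms are orthogonal in $L^2(\mathbb P_0)$, so

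$$\sum_G\|\psi_{t,G}\|^2=\mathbb E_0\psi_t^2\le2t\gamma_t .$$

We can therefore choose a probability distribution $q$ such that, for all nonempty $G$,

$$q(G)\ge\frac{\mathbb I(|G|=1)}{2L}+\frac12\sum_{t\ge1}\frac1{t(t+1)}\cdot\frac{\|\psi_{t,G}\|^2}{2t\gamma_t}.$$

In particular, $\|\psi_{t,G}\|^2\le8t^3\gamma_t\,q(G)$.

Fix $d$ and apply Lemma 1-(b) to the post-change block of each $\ell\in A_t$. Given $V=(V_\ell)$, the sensors are independent. Sensor $\ell\in A_t$ has density $\mathbb I(p_{\ell,t}\le V_\ell)/V_\ell$ with respect to $\mathbb P_0$, and this density has norm $V_\ell^{-1/2}$. The other sensors have law $\mathbb P_0$, so the terms with $G\not\subseteq A_t$ have mean zero. By the Cauchy-Schwarz inequality and $p_{\ell,t}\le V_\ell$,

$$\mathbb E_d[\psi_t\mid V]\le\mathbb E_0\psi_t+\sum_{\emptyset\ne G\subseteq A_t}\|\psi_{t,G}\|\prod_{\ell\in G}V_\ell^{-1/2}\le2t\gamma_t+\sqrt{8t^3\gamma_t}\;W_t .$$

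Use this bound on $\{W_t<h_t\}$, and use $\psi_t\le1$ elsewhere. This gives

$$\mathbb P_d(\tau-\Gamma\ge t\mid\tau\ge\Gamma)\ge\mathbb P_d(W_t<h_t)-2t\gamma_t-3t^{-2}. \tag{5}$$

Let $t_0=\lceil(2\beta+1)/c\rceil$. By (2),

$$\sum_{t<t_0}2t\gamma_t\le2t_0^2e^{-\beta+2\rho t_0}\le Ct_0^2e^{-\beta/2}\le C .$$

For $t\ge t_0$, take a sensor $\ell$ with $d_\ell=0$. If $p_{\ell,t}\le e^{-ct}$, then $W_t^2\ge e^{ct}/(2L)\ge e^\beta\ge h_t^2$. Lemma 1-(a) thus gives $\mathbb P_d(W_t<h_t)\le e^{-ct}$, so the times $t\ge t_0$ contribute at most $C$ to $T_q(d)$. Summing (5) over $t<t_0$ completes the proof. ∎

### B. A Matching Test

The detector cannot compute $W_t$, since it does not know $A_t$. If the sum is extended to all sets and the local scores are centered, the unaffected sensors contribute zero on average, but they can still cancel the signal. We prevent this by using a positive definite quadratic form.

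For $t\ge1$, set

$$w=w_t=\lceil C_1\log(t+1)\rceil,\qquad J=C_2(t+w),\qquad\sigma=(J+1)\sqrt{tw},\qquad\eta=\frac1{20\sigma^2},$$

and let $g(u)=\max\{u,e^{-J}\}^{-1/2}$. The constants $C_1$ and $C_2$ are chosen in Appendix A.

Test number $t$ uses $t+w$ consecutive times, split into a first part of length $t$ and a second part of length $w$. For sensor $\ell$, let $P_\ell$ be the smallest p-value among the $t$ suffixes of the first part. Let $P'_\ell$ be the smallest among the $w$ suffixes of the second part. Each p-value uses a fresh $\xi$. The local score is

$$m_\ell=\eta\,(X_\ell-\mathbb E_0X_\ell),\qquad X_\ell=g(P_\ell)\,g(P'_\ell).$$

Regard $\sqrt q$ as a vector indexed by $\{0,1\}^L$, with entry zero at the empty set. Define

$$M(x,s)=\begin{pmatrix}1&x\\x&x^2+s\end{pmatrix},\qquad H=\sqrt q^{\,\mathsf T}\Big(\bigotimes_{\ell=1}^LM\big(m_\ell,\;m_\ell^2+\tfrac12\big)\Big)\sqrt q . \tag{6}$$

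Test $t$ rejects if $H\ge t(t+1)/\gamma_t$. At each time $k$, the rule $\tau_q$ applies every test with $t+w_t\le k$ to the most recent measurements. It stops at the first rejection.

*Proof of Theorem 1-(b):* See Appendix A. ∎

## IV. The Slow Propagation Regime

We now carry out the minimization over $q$ when the affected set does not grow too quickly. For $K\ge2$ and $\delta>0$, consider the condition

$$\mathbb E\exp\big(|A_t|/n_t\big)\le2\quad\text{for all }t\ge1,\qquad n_t\triangleq Ke^{\delta t}. \tag{7}$$

It limits how many sensors are affected, but not which ones. It implies $\mathbb E|A_t|\le n_t$.

Let $\mu_t(G)=\mathbb P(G\subseteq A_t)$ under the propagation law. For a realized pattern $d$ and a nonempty set $G\subseteq A_t(d)$, put

$$\phi_t(G)=D\sum_{\ell\in G}(t-d_\ell)-\log\frac1{\mu_t(G)} .$$

This is the information gathered by $G$ minus the cost of identifying $G$. Since $\mu_t(G)$ is nondecreasing in $t$,

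$$\phi_s(G)\ge\phi_t(G)+D|G|(s-t)\qquad(s\ge t). \tag{8}$$

Call $(G,t)$ a *witness* if $\phi_t(G)\ge\beta$. The first time at which a witness exists is

$$T=T(d)=\min\Big\{t:\max_{\emptyset\ne G\subseteq A_t}\phi_t(G)\ge\beta\Big\}. \tag{9}$$

This time depends on the pattern and its law, but not on the measurements.

**Theorem 2:** For each $\epsilon\in(0,1/8]$ there is a $\delta>0$, depending only on $\epsilon$, $f_0$ and $f_1$, with the following property. If (1), (2) and (7) hold and $\rho\le\delta$, then

$$(1-\epsilon)\,\mathbb ET-C_\epsilon\log K\le\mathrm{ADD}^*\le(1+4\epsilon)\,\mathbb ET+C_\epsilon\log K .$$

The lower bound is proved in Appendix B, where $\delta$ is fixed. That choice satisfies $\delta\le\epsilon D/6$. The upper bound is attained by a test that is simpler than (6) and suits decentralized operation.

### A. Decentralized Test Using Level-Crossing Sampling

Each sensor keeps its CUSUM statistic

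$$S_{k,\ell}=\max\{0,\;S_{k-1,\ell}+\log\Lambda(z_{k,\ell})\},\qquad S_{0,\ell}=0 .$$

For a spacing $\Delta>0$, it reports the level $\hat S_{k,\ell}=\Delta\lfloor S_{k,\ell}/\Delta\rfloor$ whenever that level changes. The centralized case $\hat S=S$ is denoted by $\Delta=0$.

Let $\nu$ be either the propagation law or the empirical distribution of $N$ independent samples from it. In the second case the samples are part of the randomization of the rule. The fusion center computes

$$R_k=\frac\epsilon L\sum_{\ell=1}^Le^{(1-\epsilon)\hat S_{k,\ell}}+\sum_{1\le s\le3\beta/D}\frac1{s(s+1)}\;\mathbb E_{d'\sim\nu}\prod_{\ell\in A_s(d')}\Big(1+\frac\epsilon{n_s}e^{(1-\epsilon)\hat S_{k,\ell}}\Big) \tag{10}$$

and stops at $\tau_\nu=\min\{k:R_k\ge3e^\beta\}$.

**Lemma 2:** Under the assumptions of Theorem 2, the rule $\tau_\nu$ is feasible. For every realization of $\nu$ and every pattern $d$, the following bounds hold.

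(a) The delay is at most $(3\beta+2\Delta)/D+C_\epsilon$.

(b) Suppose $(G,s)$ is a witness, and either $s>3\beta/D$ or $\nu(G\subseteq A_s)\ge\mu_s(G)/2$. Then the delay is at most $(1+4\epsilon)s+2\Delta/D+C_\epsilon\log K$.

*Proof:* See Appendix C. ∎

Take $\nu$ equal to the propagation law, $\Delta=0$ and $s=T$. Lemma 2-(b) then gives the upper bound in Theorem 2.

*Remark 1:* Before the change, $\mathbb P_0(S_{k,\ell}\ge\Delta)\le e^{-\Delta}$. A sensor therefore transmits with probability at most $2e^{-\Delta}$ per step, while the delay bound grows by only $2\Delta/D$, whatever the value of $L$. The scheme of [1] samples the one-step likelihood ratio instead of the CUSUM statistic.

## V. Multichart Scheme for Cascades on Graphs

The expectation in (10) may involve exponentially many patterns. For a standard class of propagation laws, we show that polynomially many are enough.

In a *cascade*, the ordered pairs of sensors carry independent delays with values in $\{0,1,\dots,\infty\}$. Their distributions are arbitrary and may differ from pair to pair, so any directed graph is allowed. A source is chosen uniformly and independently of the delays. Then $d_\ell$ is the smallest total delay of a path from the source to $\ell$. Write $A_t^r$ for the set $A_t$ when the source is $r$.

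We use the van den Berg-Kesten-Reimer (BKR) inequality [23], [24]. For independent variables with finitely many values, it bounds the probability that events $E_1,\dots,E_i$ are certified by disjoint sets of variables by $\mathbb P(E_1)\cdots\mathbb P(E_i)$. We apply it to the delays truncated at $t$.

**Lemma 3:** (a) In a cascade, if $|G|\ge j\ge1$, then

$$\mu_t(G)\le\sum_{\mathcal P}\prod_{G'\in\mathcal P}L\,\mu_t(G'),$$

where $\mathcal P$ ranges over the partitions of $G$ into blocks with sizes between $j$ and $3j$.

(b) If $K_0\ge1$ and $\mathbb E|A_t^r|\le K_0e^{\delta t/2}$ for all $r$ and $t$, then (7) holds with $K=4K_0^2$.

*Proof:* (a) Suppose $G\subseteq A_t$, and take a shortest-path tree from the source. Repeat the following step while at least $3j$ members of $G$ are unassigned. Choose a deepest vertex $v$ whose current subtree contains at least $j$ unassigned members. The vertex $v$ itself and each branch below it contain at most $j$ of them. Some of these pieces therefore contain between $j$ and $2j$ in total. Make those members a block with root $v$, and delete the chosen branches.

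At the end, between $j$ and $3j$ members remain. They form the last block, rooted at the source. Every block $G'$ is reached from its root with delay less than $t$, and different blocks use disjoint edges. The event that $G'\subseteq A_t^r$ for some $r$ has probability at most $L\mu_t(G')$. The BKR inequality and a union bound over partitions prove the claim.

(b) We use the tree-graph argument of Aizenman and Newman [25]. Put $\bar n=K_0e^{\delta t/2}$. The paths in a shortest-path tree from $r$ to any $i$ members of $A_t^r$ form a binary tree of $2i-1$ edge-disjoint paths. These paths may be empty, and each has delay less than $t$. There are $(2i-3)!!\le2^ii!$ shapes. Apply the BKR inequality and sum over the vertices, starting from the leaves. This gives $\mathbb E|A_t^r|^i\le2^ii!\,\bar n^{2i}$. Hence $\mathbb E\exp(|A_t^r|/(4\bar n^2))\le\sum_{i\ge0}2^{-i}=2$. ∎

*Remark 2:* Consider an epidemic on any weighted graph, in which an affected sensor $u$ infects $v$ with probability $\lambda_{uv}$ at each step. If $\sum_v\lambda_{uv}\le\delta/2$ for every $u$, then $\mathbb E|A_t^r|\le(1+\delta/2)^{t-1}$. So (7) holds with $K=4$, regardless of the degrees.

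**Theorem 3:** Let the propagation law be a cascade that satisfies the assumptions of Theorem 2. Let $\nu$ be the empirical distribution of $N=\lceil(\rho\alpha)^{-11/\epsilon}\rceil$ simulated cascades. Then $\tau_\nu$ is feasible, and

$$\mathbb E\,\mathrm{ADD}_d(\tau_\nu)\le(1+13\epsilon)\,\mathrm{ADD}^*+\frac{2\Delta}D+C_\epsilon\log K .$$

Each time step takes $O(NL(1+\beta/D))$ arithmetic operations. For fixed $\epsilon$, this is polynomial in $L$ whenever $1/(\rho\alpha)$ is.

*Proof:* We show that shortly after time $T$ there is a witness likely enough to appear among the samples. Fix $d$, let $(G,T)$ be a witness, and put

$$x=\epsilon DT+\log|A_T|,\qquad j=\lceil\beta/x\rceil,\qquad s=T+\lceil3x/D\rceil .$$

If $|G|\le3j$, let $G'=G$. Otherwise apply Lemma 3-(a). There are at most $|G|^{|G|}$ partitions, so one of them satisfies

$$\sum_{G'\in\mathcal P}\big[\phi_T(G')+\log L+|G'|\log|G|\big]\ge\phi_T(G)\ge0 .$$

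Some block $G'$ therefore has $\phi_T(G')\ge-\beta-x|G'|$. By (8),

$$\phi_s(G')\ge-\beta+2x|G'|\ge-\beta+2xj\ge\beta .$$

In both cases $(G',s)$ is a witness with $|G'|\le3j$.

Suppose $s\le3\beta/D$. We have $Ds\le2DT+3x\le3x/\epsilon$. Since $\phi_s(G')\ge0$,

$$\log\frac1{\mu_s(G')}\le3jDs\le\frac{9\beta}\epsilon+3Ds\le\frac{11\beta}\epsilon-\beta .$$

Thus $N\mu_s(G')\ge e^\beta$. By Chebyshev's inequality, $\nu(G'\subseteq A_s)<\mu_s(G')/2$ with probability at most $4e^{-\beta}$. Conditioning on $\tau_\nu\ge\Gamma$ at most doubles this probability. By Lemma 2-(a), this event adds at most $C_\epsilon$ to the bound in Lemma 2-(b). If $s>3\beta/D$, Lemma 2-(b) applies directly. In both cases,

$$\mathrm{ADD}_d(\tau_\nu)\le(1+4\epsilon)s+2\Delta/D+C_\epsilon\log K .$$

The variable $Y=\sum_t|A_t|/(t^2n_t)$ has mean at most 2, and

$$\log|A_T|\le\log K+\delta T+2\log T+\log Y .$$

Since $\delta\le\epsilon D/6$, it follows that $\mathbb E\log|A_T|\le\epsilon D\,\mathbb ET/3+C_\epsilon\log K$. Hence $\mathbb Es\le(1+4\epsilon)\mathbb ET+C_\epsilon\log K$. Now use the lower bound in Theorem 2 and $(1+4\epsilon)^2/(1-\epsilon)\le1+13\epsilon$. The operation count follows from (10). ∎

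## VI. Examples

*A fixed network.* Take the model of [1], with $L$ and the gap parameter $\lambda>0$ fixed and any prior on the order. Condition (7) holds with $K=2L$. The set of all sensors has $\mu_t\ge\lambda^{L-1}$, so $T=\beta/(LD)+O(1+\max_\ell d_\ell)$. Hence $\mathrm{ADD}^*\sim\beta/(LD)$ as $\rho\to0$, with no condition relating $D$ to $\lambda$.

*A clustered network.* Divide the sensors into $L/n$ clusters of size $n$. The change picks a uniform cluster and visits its sensors in a uniform order, one per step. Condition (7) holds with $K=2/\delta$. For $t\le n$, a set $G$ of $i$ sensors in one cluster has

$$\mu_t(G)=\frac nL\binom ti\Big/\binom ni .$$

For $i\le t$, the ratio of binomial coefficients lies between $n^{-i}$ and $(t/n)^i$. A sensor with $a$ post-change measurements therefore contributes $Da-\log n+O(\log t)$ to $\phi_t$, and identifying the cluster costs $\log(L/n)$ once. Summing the positive contributions gives

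$$\mathrm{ADD}^*\sim\frac{\log n}D+\sqrt{\frac{2\,(\beta+\log(L/n))}D}$$

as $\rho\to0$ under (2), provided that the right side is at most $n/2$.

*A fast change.* The closed form (9) does not extend to all speeds. Let $\rho\alpha=1/L$, and let a uniform set of $n=\lfloor L^{2/3}\rfloor$ sensors change at once, with no further spread. Then $\mu_t(G)\le(n/L)^{|G|}$, so $T\ge(\log L)/(3D)$. Now let $q$ be uniform on the sets of size four. For large $L$,

$$W_t\ge\binom n4\binom L4^{-1/2}\ge\sqrt L\ge h_t\quad\text{for all }t .$$

So $T_q(d)=0$, and Theorem 1 gives a bounded delay. Here the evidence comes from the sum over many sets in (3), although no single set is a witness.

## VII. Concluding Remarks

Under (1) and (2), we have characterized the delays attainable for all propagation patterns, up to a logarithmic term that is uniform in the network size. For small $\rho$ and slow propagation, the Bayesian delay is given to first order by the explicit time (9). For cascades in that regime, it is attained with polynomially many charts and event-triggered reports.

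Two limitations remain. For fast propagation, Theorem 1 leaves an optimization over $q$, and evaluating (6) can take exponential time. Also, the exponent in Theorem 3 is too large for direct use, and we have not tried to optimize it.

## Appendix

### A. Proof of Theorem 1-(b)

We first prove two inequalities for a single sensor. Throughout, $1/0=\infty$.

**Lemma 4:** Let $\mathbf u$ and $\mathbf v$ be vectors in a Euclidean space.

(a) If $m$ is a random variable with mean $\bar m$ and $\mathbb Em^2\le1/400$, then

$$\mathbb E\frac1{\|\mathbf u+m\mathbf v\|^2+(m^2+\frac12)\|\mathbf v\|^2}\le\frac1{\|\mathbf u+\bar m\mathbf v\|^2+\frac14\|\mathbf v\|^2}.$$

(b) Suppose $\langle\mathbf u,\mathbf v\rangle\ge0$, $x\ge0$ and $\kappa\ge1$. Let $y\ge0$ be random, with $x\le\kappa(1+y)$ almost surely and $\mathbb P(y<2x)\le1/(20\kappa^2)$. Then

$$\mathbb E\frac1{\|\mathbf u+y\mathbf v\|^2+\frac14\|\mathbf v\|^2}\le\frac1{\|\mathbf u+x\mathbf v\|^2}.$$

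*Proof:* (a) We may assume $\|\mathbf v\|=1$. The denominator on the left is a quadratic $Q(m)$ with $Q''=4$. Its minimum satisfies $Q_*\ge(\|\mathbf u\|^2+1)/2$. Since $(Q')^2=8(Q-Q_*)$, we have $(1/Q)''\le12/Q_*^2$. Also,

$$Q(\bar m)\le2\|\mathbf u\|^2+3\bar m^2+\tfrac12\le4Q_* .$$

Taylor's formula gives

$$\mathbb E\frac1{Q(m)}\le\frac1{Q(\bar m)}+\frac{96\operatorname{Var}m}{Q(\bar m)^2}\le\frac1{Q(\bar m)}+\frac1{4Q(\bar m)^2}\le\frac1{Q(\bar m)-\frac14},$$

which implies the claim.

(b) We may assume $\|\mathbf u+x\mathbf v\|=1$. Put $r=1-\|\mathbf u\|^2\in[0,1]$, and let $Q$ be the denominator on the left. If $y\ge2x$, then $Q\ge1+r$, so $1/Q-1\le-r/2$. In all cases $Q\ge1-r$, and

$$1=\|\mathbf u+x\mathbf v\|\le\kappa\big(\|\mathbf u+y\mathbf v\|+\|\mathbf v\|\big)\le\kappa\sqrt{5Q}.$$

Hence $1/Q-1=(1-Q)/Q\le5\kappa^2r$. It follows that $\mathbb E[1/Q]-1\le-\frac{19}{40}r+\frac14r\le0$. ∎

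*Step 1: Constants.* Put $\Theta=5t^8$ and $\kappa=\Theta/\eta$. Choose $C_2$ so large that, for all $t,w\ge1$,

$$e^{J/2}\ge\sigma,\qquad J\ge cw,\qquad8B^te^{-J/6}\le1. \tag{11}$$

Then $\kappa$ is bounded by a fixed polynomial in $t+w$. We can therefore choose $C_1$ so large that

$$e^{cw}\ge40\kappa^2\quad\text{for all }t\ge1. \tag{12}$$

*Step 2: False alarms.* A uniform variable $U$ has $\mathbb Eg(U)^2=J+1$. Hence $\mathbb E_0X_\ell^2\le tw(J+1)^2=\sigma^2$, and $\mathbb E_0m_\ell^2\le\eta^2\sigma^2\le1/400$. Under $\mathbb P_0$ the factors in (6) are independent, with mean $\operatorname{diag}(1,\;2\mathbb E_0m_\ell^2+\frac12)$. So $\mathbb E_0H\le\sum_Gq(G)=1$. By Markov's inequality,

$$\mathrm{PFA}(\tau_q)\le\sum_{t\ge1}\sum_{k\ge t}(1-\rho)^k\frac{\gamma_t}{t(t+1)}=\alpha .$$

*Step 3: Averaging over the measurements.* Fix $d$, and consider test $t$ on the window that starts at $\Gamma$. Write

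$$\mathcal H(M_1,\dots,M_L)=\sqrt q^{\,\mathsf T}(M_1\otimes\cdots\otimes M_L)\sqrt q .$$

Suppose that $M_\ell=M(x,s)$, and that the tensor product $\Sigma$ of the other factors is positive semidefinite. Split $\sqrt q$ into its entries with $\ell\notin G$ and with $\ell\in G$, and multiply each part by $\Sigma^{1/2}$. This gives vectors $\mathbf u$ and $\mathbf v$, not depending on $M_\ell$, such that

$$\mathcal H=\|\mathbf u+x\mathbf v\|^2+s\|\mathbf v\|^2. \tag{13}$$

If the other factors also have nonnegative entries, then $\langle\mathbf u,\mathbf v\rangle\ge0$. On matrices with nonnegative entries, $\mathcal H$ is nondecreasing in every entry.

In each part of the window, the post-change measurements of a sensor form a suffix. Apply Lemma 1-(b) to these two suffixes to obtain independent variables $V_\ell$ and $V'_\ell$. An empty suffix is given the value 1. Condition on all these variables. The sensors remain independent, and the law of sensor $\ell$ is $\mathbb P_0$ conditioned on an event of probability $V_\ell V'_\ell$. Put

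$$y_\ell=\eta\,\big(g(V_\ell)g(V'_\ell)-\sigma\big)^+ .$$

There are two cases.

- If $g(V_\ell)g(V'_\ell)\ge\sigma$, then $m_\ell\ge y_\ell$ almost surely. This follows from $X_\ell\ge g(V_\ell)g(V'_\ell)$ and $\mathbb E_0X_\ell\le\sigma$.
- Otherwise, (11) shows that neither truncation in $g$ is active, so $1/(V_\ell V'_\ell)<\sigma^2$. The conditional second moment of $m_\ell$ is then at most $\eta^2\sigma^4=1/400$.

In the second case, the conditional mean $\bar m_\ell$ is nonnegative. Indeed, both $m_\ell$ and the conditioning event are increasing in the variables $\Lambda(z_{k,\ell})$ and $-\xi$, which are independent under $\mathbb P_0$. Harris's inequality [22] states that increasing functions of independent variables are nonnegatively correlated.

Integrate out the sensors of the second kind one at a time, using (13) and Lemma 4-(a). Each of their factors is replaced by the positive semidefinite matrix $M(\bar m_\ell,\frac14)$. After this, all entries of all factors are nonnegative.

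By monotonicity, we may lower factor $\ell$ to $M(y_\ell,\frac14)$ for $\ell\in A_t$, and to $M(0,0)$ for $\ell\notin A_t$. Denote the resulting value of $\mathcal H$ by $H'$. Then

$$\mathbb E_d[H^{-1}\mid V,V']\le1/H' .$$

*Step 4: Averaging over the second part of the window.* Let $\ell\in A_t$ and put $x_\ell=\Theta g(V_\ell)$. Since $g\ge1$ and $\sigma\le1/\eta$, we have $g(V_\ell)\le(1+y_\ell)/\eta$. Thus $x_\ell\le\kappa(1+y_\ell)$.

All $w$ measurements of this sensor in the second part are post-change. By both parts of Lemma 1 and by (12),

$$\mathbb P(V'_\ell>2e^{-cw})\le2\,\mathbb P_1(p>e^{-cw})\le2e^{-cw}\le\frac1{20\kappa^2}.$$

When $V'_\ell\le2e^{-cw}$, (11) and (12) give $g(V'_\ell)\ge4\kappa$. Since $\sigma\le\kappa$, we then have $y_\ell\ge3\Theta g(V_\ell)\ge2x_\ell$.

Given $V$, we can therefore integrate out the variables $V'_\ell$ one at a time with Lemma 4-(b). Each factor $M(y_\ell,\frac14)$ is replaced by $M(x_\ell,0)$, and all entries stay nonnegative. We obtain

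$$\mathbb E_d[H^{-1}\mid V]\le\Big(\sum_{\emptyset\ne G\subseteq A_t}\sqrt{q(G)}\prod_{\ell\in G}x_\ell\Big)^{-2}\le\frac9{\Theta^2\hat W^2}, \tag{14}$$

where

$$\hat W=\sum_{\emptyset\ne G\subseteq A_t}\sqrt{q(G)}\prod_{\ell\in G}3g(V_\ell).$$

*Step 5: Comparison of $\hat W$ with $W_t$.* By Lemma 1, $\mathbb P(V_\ell\le v)\le\mathbb P_d(p_{\ell,t}\le v)\le B^tv^{2/3}$. Integration by parts and (11) give

$$\mathbb E\big[V_\ell^{-1/2}\,\mathbb I(V_\ell<e^{-J})\big]\le4B^te^{-J/6}\le\tfrac12 .$$

Independently for each $\ell\in A_t$, construct $\tilde V_\ell$ from $V_\ell$ in two stages. First, if $V_\ell<e^{-J}$, replace it by a fresh copy conditioned to be at least $e^{-J}$. Second, toss an independent coin with success probability $\mathbb P(V_\ell<e^{-J})$. On success, replace the result by a fresh copy conditioned to be below $e^{-J}$.

The variable $\tilde V_\ell$ has the same law as $V_\ell$. So, for an independent uniform $U_\ell$, the product $\tilde p_\ell=U_\ell\tilde V_\ell$ has the law of $p_{\ell,t}$. Moreover,

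$$\mathbb E[\tilde p_\ell^{-1/2}\mid V_\ell]\le2g(V_\ell)+1\le3g(V_\ell).$$

Substituting the $\tilde p_\ell$ into (3) gives a copy $\tilde W$ of $W_t$ with $\mathbb E[\tilde W\mid V]\le\hat W$. By Markov's inequality,

$$\mathbb P(\hat W<h_t/t^2)\le\mathbb P_d(W_t<h_t)+t^{-2}.$$

On the event $\hat W\ge h_t/t^2$, (14) shows that test $t$ fails to reject with conditional probability at most

$$\frac{t(t+1)}{\gamma_t}\cdot\frac{9t^{11}\gamma_t}{25t^{16}}\le t^{-2}.$$

*Step 6: The delay.* The outcome of this test is independent of the event $\tau_q\ge\Gamma$. Therefore

$$\mathbb P_d(\tau_q-\Gamma\ge t+w_t\mid\tau_q\ge\Gamma)\le\mathbb P_d(W_t<h_t)+2t^{-2}.$$

Let $I$ be the number of $t\ge1$ with $t+w_t\le\tau_q-\Gamma$. Its conditional mean is at most $T_q(d)+4$. Since $t+w_t$ is increasing,

$$\tau_q-\Gamma<I+1+w_{I+1}\le I+2+C_1\log(I+2).$$

Jensen's inequality completes the proof. ∎

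### B. Proof of the Lower Bound in Theorem 2

By (1), there is a $\theta\in(0,1]$ with $\mathbb E_1\Lambda^\theta\le e^{\theta(1+\epsilon/2)D}$. Set

$$\delta=\min\Big\{\rho_0,\ \frac{\epsilon D}{4(2/\theta+10)}\Big\}.$$

For a block of length $a$ we have $\mathbb P_1(p<u,\ \Lambda_{1:a}\le x)\le ux$. Together with Chernoff's bound, this gives

$$\mathbb P_1\big(\log(1/p)>(1+\epsilon/2)Da+2y\big)\le e^{-\theta y}+e^{-y}\le2e^{-\theta y}\qquad(y\ge0). \tag{15}$$

Fix any $q$, and draw $d$ from the propagation law. Put $r_t=t^2n_t\ge2$, and consider the following three statements.

1. $|A_t|\le r_t$.
2. $q(G)\le r_t\,\mu_t(G)$ for every nonempty $G\subseteq A_t$.
3. $\log(1/p_{\ell,t})\le D(t-d_\ell)+\epsilon Dt/2+(2/\theta)\log r_t$ for every $\ell\in A_t$.

By Markov's inequality, the first fails with probability at most $t^{-2}$. So does the second, because

$$\mathbb E\sum_{\emptyset\ne G\subseteq A_t}\frac{q(G)}{\mu_t(G)}\le1 .$$

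By (15), the third fails with probability at most $2\,\mathbb E|A_t|/r_t\le2t^{-2}$.

Suppose that all three hold and that

$$D(T-1-t)\ge\epsilon Dt/2+(2/\theta+10)\log r_t. \tag{16}$$

There is no witness at time $T-1$. By (8), every nonempty $G\subseteq A_t$ thus satisfies $\phi_t(G)<\beta-D|G|(T-1-t)$. It follows that

$$\frac{q(G)}{\prod_{\ell\in G}p_{\ell,t}}\le r_t\,e^\beta\,r_t^{-10|G|}.$$

Taking square roots and summing over $G$,

$$W_t\le r_t^{1/2}e^{\beta/2}\big[(1+r_t^{-5})^{r_t}-1\big]\le2r_t^{-7/2}e^{\beta/2}<r_t^{-2}e^{\beta/2}\le h_t .$$

The last step uses $(1-\rho)^{t/2}\ge e^{-\delta t}$.

By the choice of $\delta$, (16) holds whenever $T\ge(1+\epsilon)t+C_\epsilon\log K$. Summing over $t$ gives

$$\mathbb E\,T_q(d)\ge\sum_{t\ge1}\Big[\mathbb P\big(T\ge(1+\epsilon)t+C_\epsilon\log K\big)-4t^{-2}\Big]\ge(1-\epsilon)\mathbb ET-C_\epsilon\log K,$$

after enlarging $C_\epsilon$. Since $q$ was arbitrary, Corollary 1 completes the proof. ∎

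### C. Proof of Lemma 2

Time reversal and the maximal inequality for the likelihood ratio martingale give $\mathbb P_0(S_{k,\ell}\ge x)\le e^{-x}$. Hence $\mathbb E_0e^{(1-\epsilon)\hat S_{k,\ell}}\le1/\epsilon$. Average also over the samples in $\nu$, if there are any. By independence and (7),

$$\mathbb E_0R_k\le1+\sum_{s\ge1}\frac{\mathbb E(1+1/n_s)^{|A_s|}}{s(s+1)}\le3 .$$

Thus $\mathrm{PFA}(\tau_\nu)\le\sum_{k\ge1}(1-\rho)^ke^{-\beta}\le\alpha$.

Let $k=\Gamma+t-1$. Whatever happened before $\Gamma$, the statistic $S_{k,\ell}$ is at least the sum of the post-change log-likelihood ratios of sensor $\ell$. By Chernoff's bound, a sum of $n$ such terms falls below $(1-\epsilon)Dn$ with probability at most $e^{-\theta'n}$. Here $\theta'>0$ depends only on $\epsilon$, $f_0$ and $f_1$.

(a) In the first sum of (10), keep one sensor with $d_\ell=0$. With probability at least $1-e^{-\theta't}$,

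$$\log R_k\ge(1-2\epsilon)Dt-\Delta-\log(L/\epsilon).$$

Since $1-2\epsilon\ge3/4$ and $\log L\le\beta$, the right side exceeds $\beta+\log3$ for $t\ge(3\beta+2\Delta)/D+C_\epsilon$. Summing the failure probabilities over these $t$ proves (a).

(b) If $s>3\beta/D$, use (a). Otherwise, expand the product in term $s$ of (10) and keep only the monomial indexed by $G$. For $t\ge s$, the sensors in $G$ have taken

$$\sum_{\ell\in G}(s-d_\ell)+|G|(t-s)$$

post-change measurements, and the first sum is at most $|G|s$. So, with probability at least $1-e^{-\theta'(t-s)}$,

$$\log R_k\ge\phi_s(G)-\log\big(2s(s+1)\big)+|G|\Big[(1-2\epsilon)D(t-s)-2\epsilon Ds-\Delta-\log\frac{n_s}\epsilon\Big].$$

We have $\phi_s(G)\ge\beta$. Since $\delta\le\epsilon D/6$, we also have

$$\log\big(6s(s+1)n_s/\epsilon\big)\le\epsilon Ds+C_\epsilon\log K .$$

The lower bound on $\log R_k$ therefore exceeds $\beta+\log3$ once $t\ge(1+4\epsilon)s+2\Delta/D+C_\epsilon\log K$. Summing the failure probabilities over these $t$ proves (b). ∎
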